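\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[The cost of Schr\"odinger phase retrieval]{The worst-case cost of Schr\"odinger phase retrieval on graphs of given degree and diameter}
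\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaming and Mayeli proved that, on every finite connected graph and for almost every real potential $Q$, the moduli
\[
|e^{-it(\Delta_G+Q)}u(x)|,\qquad 0\le t\le T,\ x\in V,
\]
determine $u$ up to a global phase. We study how far this can be made quantitative.

We construct planar graphs with $n$ vertices and maximal degree three on which, for \emph{every} real potential, two orthogonal states have position distributions within $2^{1-n/14}T$ of each other in total variation up to time $T$. Thus either the observation time or the stability constant is exponential in $n$.

Conversely, every connected graph with $n\ge3$ vertices, maximal degree $d$ and diameter $D$ carries a potential of size polynomial in $n$ for which both quantities are at most $d^{O(D)}$. For all $d\ge3$ and $D\ge21$, this is sharp up to the constant in the exponent, already among graphs with at most $dD$ vertices.
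\end{abstract}

\maketitle

\section{Introduction}

The free Schr\"odinger evolution on a connected graph often fails to do phase retrieval, but a diagonal potential always restores uniqueness \cite{JM}. In this paper, we ask whether a potential can also make the problem well conditioned. We show that on some graphs no potential achieves this in subexponential time, and we prove an upper bound of the same order for all connected graphs.

\subsection{Background and motivation}

Pauli asked whether a wave function is determined by its position and momentum distributions. Jaming \cite{Ja} turned this into a dynamical question, in which one observes the modulus of a solution of the Schr\"odinger equation at many times, and proved uniqueness for the free equation on the line. Pineau, Ramos and Taylor \cite{PRT} recently extended this to a large class of potentials, and showed that uniqueness fails in higher dimensions.

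The problem on finite graphs was introduced by Jaming and Mayeli \cite{JM}, whose paper is our starting point. They prove uniqueness under three spectral conditions: the eigenvalues form a $B_2$-set, the matrix of squared eigenvector coordinates is invertible (Condition (I)), and any two eigenvectors have intersecting supports (Condition (S)). On a connected graph these conditions hold for almost every potential, and for an explicit potential of exponential size. These results are qualitative, and the only feature of the graph that they require is connectedness.

\subsection{Problem setting}

Throughout, $G$ is a connected simple graph on a set $V$ of $n\ge3$ vertices, with adjacency matrix $A$. For $Q\in\R^V$, we write
\[
H_Q=\Delta_G+Q=\diag(q)-A,\qquad q(x)=\deg(x)+Q(x).
\]
Choosing $Q$ is thus the same as choosing $q$. For unit vectors $u,v\in\C^V$, set
\[
\rho(u,v)=\sqrt{1-|\scal{u,v}|^2},\qquad
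\DD_{Q,T}(u,v)=\sup_{0\le t\le T}\frac12\sum_{x\in V}
\Bigl||e^{-itH_Q}u(x)|^2-|e^{-itH_Q}v(x)|^2\Bigr|.
\]
The first quantity is the trace distance between the states. It vanishes exactly when they agree up to a global phase. The second is the largest total variation distance between the observed distributions.

The \emph{stability constant} $\kappa(Q,T)$ is the least $\kappa\in(0,\infty]$ such that
\[
\rho(u,v)\le\kappa\,\DD_{Q,T}(u,v)\qquad\text{for all unit vectors }u,v.
\]
Since $uu^*-vv^*=\rho(u,v)(ff^*-gg^*)$ for some orthonormal pair $f,g$, compactness shows that $\kappa(Q,T)$ is finite if and only if $H_Q$ does phase retrieval. It is nonincreasing in $T$. We let the observer choose both the potential and the time, and define
\[
\kappa_G(T)=\inf_{Q\in\R^V}\kappa(Q,T),\qquad
\cost(G)=\inf_{T>0}\max\{T,\kappa_G(T)\}.
\]
By \cite{JM}, every connected graph has finite cost.

\begin{problem}\label{prob}
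How large can $\cost(G)$ be? In particular, is it bounded by a polynomial in $n$?
\end{problem}

\subsection{Stability and localization}

It is well known that phase retrieval is unstable when two vectors $\phi,\psi$ have almost disjointly supported measurements, since $\phi+\psi$ and $\phi-\psi$ are then hard to distinguish; see \cite{CCD,FOPT}. Exponential ill-conditioning is also known for real Gaussian frames with the minimal number of vectors \cite{Ha}. In Problem~\ref{prob}, however, the number of measurements is unlimited, and the frame is optimized over $n$ real parameters.

Agmon estimates on graphs \cite{KP,St} and Anderson localization \cite{AM} give localized eigenvectors when the potential has barriers or is random. We need localization that holds for all potentials at once. We obtain it from two classical ideas. The first is that the entry of $H_Q^L$ between two vertices at distance $L$ does not depend on $Q$; this is used to count distinct eigenvalues in \cite{AAC}. The second is that transmission through a path is governed by a monic polynomial. This underlies the Thouless formula and the role of logarithmic capacity for Jacobi matrices \cite{Si}.

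For the upper bound, we need eigenvectors that do not decay too fast. Unique continuation fails on general graphs \cite{PTV}, so we use random potentials. The tools borrowed here are spectral averaging \cite{SW}, fractional moments \cite{AM} and Minami's estimate \cite{Mi,CGK}. We are not aware of earlier quantitative bounds for $\kappa_G$.

\subsection{Main results}

The letters $c,C$ denote positive absolute constants, which may change from line to line. Our first result answers the second question of Problem~\ref{prob} in the negative.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $k\ge1$ and $N=(d-1)^k$. There is a connected planar graph $G_{d,k}$ with maximal degree $d$, diameter $12k-3$ and $n=2k(d+4)-2$ vertices, and a set $V_1$ of half of its vertices, with the following property. For every $Q\in\R^V$, there are orthonormal vectors $u,v$ such that:
\begin{enumerate}
\item[(a)] $\DD_{Q,T}(u,v)\le 2T/N$ for every $T>0$;
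\item[(b)] for all $s\in\R$ outside a set of Lebesgue measure at most $4nN^{-1/4}$,
\[
\sup_{T>0}\DD_{Q+s\mathbf 1_{V_1},T}(u,v)\le4N^{-1/4}.
\]
\end{enumerate}
\end{theorem}

No bound on the size of $Q$ is assumed. Part (b) says that, for large $k$, even an unlimited observation time can help only if the potential is tuned with exponential precision. The graph $G_{3,k}$ consists of two chains of squares joined by a path, and is an induced subgraph of $\mathbb Z^2$.

Our second result goes in the opposite direction.

\begin{theorem}\label{thm:upper}
Let $G$ be a connected graph with $n\ge3$ vertices, maximal degree $d$ and diameter $D$.
\begin{enumerate}
\item[(a)] There is a potential with $\|Q\|_\infty\le n^C$ and $\kappa(Q,d^{CD})\le d^{CD}$.
\item[(b)] There is a potential with $\|Q\|_\infty\le n^C$ and $\kappa(Q,1)\le n^{CD}$.
\end{enumerate}
\end{theorem}

The two theorems match up to the constants in the exponents.

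\begin{corollary}\label{cor:sharp}\leavevmode
\begin{enumerate}
\item[(i)] For $n\ge12$, the largest cost of a connected graph with $n$ vertices and maximal degree at most three lies between $2^{n/28-1}$ and $2^{Cn}$.
\item[(ii)] For $d\ge3$ and $D\ge21$, the largest cost of a connected graph with maximal degree at most $d$ and diameter at most $D$ lies between $d^{cD}$ and $d^{CD}$. The lower bound holds for a graph with at most $dD$ vertices.
\item[(iii)] If $G=G_{d,k}$ with $2\le k\le d$, and $D$ is its diameter, then $n^{cD}\le\kappa_G(T)\le n^{CD}$ for all $1\le T\le n^{cD}$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:upper}(a), graphs of bounded degree and logarithmic diameter, such as bounded-degree expanders, have polynomial cost. Paths also have polynomial cost (Proposition~\ref{prop:path}). Thus a long bottleneck alone does not explain Theorem~\ref{thm:lower}. The obstruction comes from combining it with regions that contain exponentially many shortest paths.

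\subsection{Organization of the paper}

Section~\ref{sec:criterion} gives a quantitative form of the spectral criterion of \cite{JM}. In Section~\ref{sec:potentials}, we construct potentials that satisfy it and prove Theorem~\ref{thm:upper}. Section~\ref{sec:obstructions} contains the proof of Theorem~\ref{thm:lower}, which can be read independently, and that of Corollary~\ref{cor:sharp}. Section~\ref{sec:conclusion} lists the remaining questions.

\section{A quantitative spectral criterion}\label{sec:criterion}

We write $(e_x)$ for the standard basis and $P_U$ for the coordinate projection onto a set $U$. Norms without a subscript are Euclidean or operator norms.

Let $(\phi_k)_{k=1}^n$ be a real orthonormal eigenbasis of $H_Q$, with eigenvalues $(\lambda_k)_{k=1}^n$. For $\gamma>0$ and $0<\eta\le1$, consider the following conditions:
\begin{enumerate}
\item[$(\mathrm B_\gamma)$] $|\lambda_j+\lambda_k-\lambda_{j'}-\lambda_{k'}|\ge\gamma$ whenever $\{j,k\}\ne\{j',k'\}$ as multisets;
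\item[$(\mathrm P_\eta)$] $\max_x|\phi_k(x)^2-\phi_\ell(x)^2|\ge\eta$ whenever $k\ne\ell$;
\item[$(\mathrm S_\eta)$] $\max_x|\phi_k(x)\phi_\ell(x)|\ge\eta$ whenever $k\ne\ell$.
\end{enumerate}
The first and the last quantify Conditions $B_2$ and (S). The pairwise condition $(\mathrm P_\eta)$ replaces Condition (I), as suggested by the five-vertex example in \cite[Section 2.2]{JM}.

\begin{proposition}\label{prop:criterion}
If $(\mathrm B_\gamma)$, $(\mathrm P_\eta)$ and $(\mathrm S_\eta)$ hold, then $\kappa(Q,T)\le2n/\eta^2$ for every $T\ge4n^2/\gamma$.
\end{proposition}

\begin{proof}
Let $u,v$ be unit vectors, let $\delta=\DD_{Q,T}(u,v)$ and $\rho=\rho(u,v)$, and let $X$ be the matrix of $uu^*-vv^*$ in the eigenbasis.

\smallskip
\noindent{\bf Step 1.} \emph{Separation of the frequencies.}
The difference of the intensities at $x$ is
\[
F_x(t)=\sum_{k,\ell}X_{k\ell}\,\phi_k(x)\phi_\ell(x)\,e^{-i(\lambda_k-\lambda_\ell)t}.
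\]
Since $\sum_xF_x(t)=0$, we have $|F_x|\le\delta$ on $[0,T]$. Group the terms with $k=\ell$ into one. By $(\mathrm B_\gamma)$, the resulting frequencies are $\gamma$-separated, and there are at most $n^2$ of them.

Let $M$ be the largest modulus of a coefficient of $F_x$. Averaging $F_x$ against the corresponding exponential over $[0,T]$ gives $M\le\delta+2n^2M/(\gamma T)$, so $M\le2\delta$. Using $(\mathrm S_\eta)$, we obtain
\begin{equation}\label{eq:coeff}
|X_{k\ell}|\le\frac{2\delta}{\eta}\quad(k\ne\ell),\qquad
\Bigl|\sum_kX_{kk}\phi_k(x)^2\Bigr|\le2\delta\quad(x\in V).
\end{equation}

\smallskip
\noindent{\bf Step 2.} \emph{The diagonal.}
The off-diagonal part of $X$ has norm at most $\varepsilon=2(n-1)\delta/\eta$, and the eigenvalues of $X$ are $\rho,0,\dots,0,-\rho$. By Weyl's inequality, there are $k\ne\ell$ such that $X_{kk}$ is within $\varepsilon$ of $\rho$, $X_{\ell\ell}$ is within $\varepsilon$ of $-\rho$, and the other diagonal entries have modulus at most $\varepsilon$. As $\sum_j\phi_j(x)^2=1$, \eqref{eq:coeff} yields
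\[
\rho\,|\phi_k(x)^2-\phi_\ell(x)^2|\le2\delta+\varepsilon\le2n\delta/\eta\qquad(x\in V).
\]
We conclude with $(\mathrm P_\eta)$.
\end{proof}

\section{Diagonal potentials for stable phase retrieval}\label{sec:potentials}

In this section, $G$ has maximal degree $d$ and diameter $D$. Thus
\[
2\le d<n\le d^{2D},\qquad\|A\|\le d.
\]
We fix a vertex $o$ and set $W=2d^4$. We write $H=H_Q$, and $H'$ for the principal submatrix of $H$ on $V'=V\setminus\{o\}$. We first show that, for a random potential, the eigenvectors are not too weakly coupled to $o$. We then use the single value $q(o)$ to separate the frequencies.

\subsection{Random potentials}\label{sec:random}

Let the values $q(x)$, $x\in V'$, be independent, each uniformly distributed on some interval of length $W$, and let $q(o)$ be fixed. For $b\in V'$ and $\lambda\in\R$, put $K=H-\lambda$ and $R=V\setminus\{o,b\}$. The effective coupling between $b$ and $o$ at energy $\lambda$ is
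\[
\tau_b(\lambda)=K_{ob}-K_{oR}K_{RR}^{-1}K_{Rb}.
\]
We set $\tau_b(\lambda)=0$ if $K_{RR}$ is singular. This quantity depends neither on $q(b)$ nor on $q(o)$.

Different paths from $b$ to $o$ may cancel in $\tau_b(\lambda)$. The next two lemmas allow us to move the potential to a complex point where the cancellation is controlled.

\begin{lemma}\label{lem:affine}
Let $P$ be a nonzero real polynomial in the variables $q(x)$, $x\in V'$, which is affine in each of them. For any $r_x\ge0$,
\[
\E\,\sup_{h}\left|\frac{P(q+h)}{P(q)}\right|^{1/2}\le\prod_x\Bigl(1+3\sqrt{r_x/W}\Bigr),
\]
where the supremum is over complex vectors $h$ with $|h(x)|\le r_x$ for all $x$.
\end{lemma}

\begin{proof}
We have $P(q+h)=\sum_{Z\subset V'}\partial_ZP(q)\prod_{x\in Z}h(x)$. Since the square root is subadditive, it suffices to show that
\[
\E|\partial_ZP/P|^{1/2}\le(3/\sqrt W)^{|Z|}.
\]
Fix the variables outside $Z$. Then $\partial_ZP$ is a constant, which we may assume to be nonzero. For $x\in Z$, almost surely $P=(q(x)-\alpha)\,\partial_xP$, where $\alpha$ and $\partial_xP$ do not depend on $q(x)$. The mean of $|q(x)-\alpha|^{-1/2}$ over $q(x)$ is at most $2\sqrt2/\sqrt W$. Hence $\E|P|^{-1/2}\le(3/\sqrt W)\,\E|\partial_xP|^{-1/2}$, and we iterate over the elements of $Z$.
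\end{proof}

\begin{lemma}\label{lem:dominant}
Let $(J_{ij})_{0\le i,j\le r}$, $r\ge1$, be a complex symmetric matrix with $|J_{ij}|\le2$ for $i\ne j$ and $|J_{i-1,i}|\ge1/2$ for $1\le i\le r$. Replace $J_{ii}$ by a variable $z_i$ for $0<i<r$, and let $F(z)$ be the minor with rows $0,\dots,r-1$ and columns $1,\dots,r$. Then
\[
\max_{|z_i|\le1}|F(z)|\ge50^{-r}.
\]
\end{lemma}

\begin{proof}
Let $\theta=1/25$. Among all sequences $0=y_0<y_1<\dots<y_m=r$, of any length, choose one that maximizes $\prod_{l=1}^m(\theta\alpha_l)$, where $\alpha_l=|J_{y_{l-1}y_l}|$. The sequence $0,1,\dots,r$ shows that the maximum is at least $50^{-r}$. In particular, $0<\alpha_l\le2$. Deleting the terms between $y_i$ and $y_j$ cannot increase the product, so
\begin{equation}\label{eq:shortcut}
|J_{y_iy_j}|\le\theta^{j-i-1}\alpha_{i+1}\cdots\alpha_j\qquad(i<j).
\end{equation}

Define an $m\times m$ matrix by $B_{ij}=J_{y_{i-1}y_j}$ for $j\ne i-1$, and $B_{i,i-1}=0$. Up to sign, $\det B$ is the coefficient in $F$ of the monomial $\prod_{i\notin\{y_0,\dots,y_m\}}z_i$. By Cauchy's inequality, it suffices to bound $|\det B|$ from below.

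Set $g_i=5^{-i}\alpha_1\cdots\alpha_i$ and $B'_{ij}=B_{ij}g_i/(B_{ii}g_j)$. Then $B'_{ii}=1$, and \eqref{eq:shortcut} gives $|B'_{ij}|\le5^{-(j-i)}$ for $j>i$. For $j\le i-2$, it gives
\[
|B'_{ij}|\le\theta^{i-j-2}\,5^{-(i-j)}(\alpha_{j+1}\cdots\alpha_{i-1})^2
\le\frac4{25}\Bigl(\frac4{125}\Bigr)^{i-j-2}.
\]
In each row, the moduli of the off-diagonal entries therefore sum to at most $1/2$. By Gershgorin's theorem, $|\det B'|\ge2^{-m}$. Hence
\[
|\det B|\ge\prod_l(\alpha_l/2)\ge\prod_l(\theta\alpha_l)\ge50^{-r}.\qedhere
\]
\end{proof}

\begin{proposition}[A negative moment of the coupling]\label{prop:moment}
Let $b=x_0,x_1,\dots,x_r=o$ be a shortest path and let $\lambda\in\R$. Let $M_1,\dots,M_{r-1}\ge1$ be constants such that, almost surely,
\begin{equation}\label{eq:Mi}
|q(x_j)-\lambda|+3\le M_jW\qquad(0<j<r).
\end{equation}
Then
\[
\E|\tau_b(\lambda)|^{-1/2}\le(Cd^2)^r\prod_{0<j<r}M_j.
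\]
\end{proposition}

\begin{proof}
Let $\Gamma=\{x_0,\dots,x_r\}$ and $Y=V\setminus\Gamma$. Let $U$ be the set of vertices of $Y$ with a neighbor in $\Gamma$, so that $|U|\le d(r+1)$. Empty determinants are equal to $1$. Almost surely, $K_{RR}$ and $K_{YY}$ are invertible.

Let $P(q)$ be the minor of $K$ obtained by deleting row $o$ and column $b$. It is affine in each variable, and Schur's formula gives
\begin{equation}\label{eq:tau}
|\tau_b(\lambda)|=|P(q)|/|\det K_{RR}|.
\end{equation}

\smallskip
\noindent{\bf Step 1.} \emph{Isolating the path with an imaginary potential.}
If $B$ is real symmetric and invertible, and $B_1\ge0$, then
\[
|\det(B+iB_1)|=|\det B|\,\bigl|\det(I+iB_1^{1/2}B^{-1}B_1^{1/2})\bigr|\ge|\det B|.
\]
Put $\widetilde K=K+2id^2P_U$. It follows that $\widetilde K_{YY}$ is invertible and that $|\det K_{RR}|\le|\det\widetilde K_{RR}|$.

If $\widetilde K_{YY}f=g$ with $g$ supported in $U$, taking the imaginary part of $\scal{g,f}$ gives $2d^2\|P_Uf\|^2\le\|g\|\,\|P_Uf\|$. Thus $\|P_U\widetilde K_{YY}^{-1}P_U\|\le1/(2d^2)$. Since $K_{\Gamma Y}=K_{\Gamma Y}P_U$ has norm at most $d$, the complex symmetric matrix
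\[
J=K_{\Gamma\Gamma}-K_{\Gamma Y}\widetilde K_{YY}^{-1}K_{Y\Gamma}
\]
satisfies $\|J-K_{\Gamma\Gamma}\|\le1/2$. We index it by $0,\dots,r$.

A shortest path has no chords. Hence, by \eqref{eq:Mi}, row $j$ of $J$ has Euclidean norm at most $M_jW$ for $0<j<r$. Schur's formula and Hadamard's inequality give
\begin{equation}\label{eq:den}
|\det K_{RR}|\le|\det\widetilde K_{RR}|\le|\det\widetilde K_{YY}|\prod_{0<j<r}(M_jW).
\end{equation}

\smallskip
\noindent{\bf Step 2.} \emph{Changing the potential on the path.}
The matrix $J$ satisfies the hypotheses of Lemma~\ref{lem:dominant}. Choose $z$ with $|z_j|\le1$ and $|F(z)|\ge50^{-r}$. Set $h=2id^2$ on $U$, $h(x_j)=z_j-J_{jj}$ for $0<j<r$, and $h=0$ elsewhere. Then $|h(x_j)|\le M_jW$, and Schur's formula gives
\[
|P(q+h)|=|\det\widetilde K_{YY}|\,|F(z)|\ge50^{-r}|\det\widetilde K_{YY}|.
\]
In particular, $P$ is not the zero polynomial. With \eqref{eq:tau} and \eqref{eq:den}, we obtain
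\[
|\tau_b(\lambda)|^{-1}\le50^r\,\frac{|P(q+h)|}{|P(q)|}\prod_{0<j<r}(M_jW).
\]
The vector $h$ depends on $q$, but the bounds on its entries do not. Since $\sqrt{2d^2/W}=1/d$, Lemma~\ref{lem:affine} yields
\[
\E|\tau_b(\lambda)|^{-1/2}\le50^{r/2}\Bigl(1+\frac3d\Bigr)^{d(r+1)}
\prod_{0<j<r}\sqrt{M_jW}\,\bigl(1+3\sqrt{M_j}\bigr).
\]
This is at most $(Cd^2)^r\prod_jM_j$.
\end{proof}

To pass from a fixed energy to eigenvalues, we use spectral averaging \cite{SW}: for a real symmetric matrix $B$, a basis vector $e_b$ and a Borel function $f\ge0$,
\[
\int_\R\scal{f(B+se_be_b^T)e_b,e_b}\,ds=\int_\R f(\lambda)\,d\lambda.
\]
Let $\widehat H$ be either $H$ or $H'$. Averaging over $q(b)$ alone, we get
\begin{equation}\label{eq:avg}
\E_{q(b)}\scal{f(\widehat H)e_b,e_b}\le\frac1W\int_\R f(\lambda)\,d\lambda,
\end{equation}
where $f$ may depend on the other values of $q$.

\begin{corollary}\label{cor:coupling}
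Let $\widehat H$ be $H$ or $H'$, and let $\delta>0$. Assume that \eqref{eq:Mi} holds for all $\lambda$ in an interval $I$ of length $3W$. The probability that $\widehat H$ has a unit eigenvector $\psi$ with eigenvalue $\lambda\in I$ such that $|\psi(b)|^2\ge1/n$ and $|\tau_b(\lambda)|\le\delta$ is at most
\[
3n\sqrt\delta\,(Cd^2)^r\prod_{0<j<r}M_j.
\]
\end{corollary}

\begin{proof}
Take $f=\mathbf 1_I|\tau_b|^{-1/2}$. On the event in question, $\scal{f(\widehat H)e_b,e_b}\ge1/(n\sqrt\delta)$. Now apply Markov's inequality, \eqref{eq:avg}, Tonelli's theorem and Proposition~\ref{prop:moment}.
\end{proof}

We also need a consequence of Minami's estimate \cite{Mi}. We include the short argument of \cite{CGK}.

\begin{lemma}\label{lem:minami}
With probability at least $3/4$, the eigenvalues of $H'$ in $[-W,2W]$ are simple and $n^{-2}$-separated.
\end{lemma}

\begin{proof}
Let $\nu$ be the number of eigenvalues of $H'$ in an interval $I$, and let $\nu_x$ be the same number after row and column $x$ are deleted. By interlacing, $\nu-1\le\nu_x$. Also, $\nu_x$ does not depend on $q(x)$, and spectral averaging gives $\E\nu_x\le n|I|/W$. Hence
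\[
\E\,\nu(\nu-1)\le\sum_{x\in V'}\E\bigl[\scal{\mathbf 1_I(H')e_x,e_x}\,\nu_x\bigr]\le(n|I|/W)^2.
\]
There is a family of at most $4Wn^2$ intervals of length $2n^{-2}$ such that any two points of $[-W,2W]$ at distance at most $n^{-2}$ lie in one of them. Each of these intervals has $\nu\ge2$ with probability at most $2/(nW)^2$. The total is at most $8/W\le1/4$.
\end{proof}

\subsection{A weakly coupled vertex}

We now place large values of the potential on the neighbors of $o$. Most eigenvalues of $H$ then depend on $q(o)$ almost as rational functions with distinct poles, and this rules out additive relations between them.

Let $y_1,\dots,y_m$ be the neighbors of $o$, and let $a=\sum_je_{y_j}\in\R^{V'}$. In the spirit of \cite{ET}, set
\[
s_j=j+2nj^2\le3n^3\qquad(0\le j<n).
\]
The sum $s_j+s_k$ determines $j+k$ and $j^2+k^2$, and hence $\{j,k\}$. Finally, let $\Lambda=n^{C_0}$, where $C_0$ is a large absolute constant, fixed in the next proof.

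\begin{proposition}\label{prop:probe}
Let $0<\delta\le1$. Assume that $q(y_j)\in\Lambda s_j+[0,W]$ for $1\le j\le m$, and that $q(x)\in[0,W]$ at the other vertices of $V'$. Assume also that the eigenvalues of $H'$ in $[-W,2W]$ are simple and $n^{-2}$-separated, and that their unit eigenvectors satisfy $|\scal{\psi,a}|\ge\delta$. Then there is a value $q(o)\in[10W,11W]$ for which $H$ satisfies $(\mathrm B_\eta)$, $(\mathrm P_\eta)$ and $(\mathrm S_\eta)$ with $\eta=\delta^2n^{-C}$.
\end{proposition}

\begin{proof}
Write $\xi=q(o)\in[10W,11W]$. We denote by $O_*(X)$ a quantity of modulus at most $n^CX$, where $C$ \emph{does not depend on} $C_0$.

By Weyl's inequality, $H$ has $n-1-m$ eigenvalues in $[-d,W+d]$, one in $[10W-d,11W+d]$, and one in $\Lambda s_j+[-d,W+d]$ for each $1\le j\le m$. We call them low, middle and high. In the same way, $H'$ has $n-1-m$ low and $m$ high eigenvalues.

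\smallskip
\noindent{\bf Step 1.} \emph{The middle and high eigenvectors.}
Let $\lambda$ be the middle or the $j$-th high eigenvalue of $H$, and accordingly let $x=o$ or $x=y_j$. Away from $x$, we have $|q-\lambda|\ge8W$. For the unit eigenvector $\phi$, the equation $(q-\lambda)\phi=A\phi$ therefore gives
\begin{equation}\label{eq:peak}
\|\phi-\phi(x)e_x\|\le\frac d{8W},\qquad\phi(x)^2\ge\frac34.
\end{equation}
Every other vector of the eigenbasis has square at most $1/4$ at $x$. Thus the inequality in $(\mathrm P_{1/2})$ holds for all pairs that contain $\phi$.

If $\lambda$ is high, then $|\scal{\phi,a}|\ge\sqrt3/2-d^{3/2}/(8W)\ge1/2$. Since $(\xi-\lambda)\phi(o)=\scal{\phi,a}$, we get
\begin{equation}\label{eq:higho}
|\phi(o)|\ge(8n^3\Lambda)^{-1}.
\end{equation}
By \eqref{eq:peak}, this also holds for the middle eigenvector.

\smallskip
\noindent{\bf Step 2.} \emph{The low eigenvectors.}
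Let $(\psi_k)$ be a real orthonormal eigenbasis of $H'$, with eigenvalues $\mu_k$, and put $w_k=\scal{\psi_k,a}^2$. These do not depend on $\xi$, and $\sum_kw_k=m$. If $\mu_k$ is low, the eigenvalue equation shows that the restriction of $\psi_k$ to $\{y_1,\dots,y_m\}$ has norm at most $2d/\Lambda$. Hence
\begin{equation}\label{eq:wk}
\delta^2\le w_k\le4n^3\Lambda^{-2}\qquad\text{if $\mu_k$ is low}.
\end{equation}

A number $\lambda$ outside the spectrum of $H'$ is an eigenvalue of $H$ if and only if
\[
\xi-\lambda=\sum_\ell\frac{w_\ell}{\mu_\ell-\lambda},
\qquad\text{and then}\qquad
\phi(o)^{-2}=1+\sum_\ell\frac{w_\ell}{(\mu_\ell-\lambda)^2}.
\]
Fix a low $\mu_k$, and write $\lambda=\mu_k-t$ with $0\le t\le w_k$. In both sums, the terms with $\ell\ne k$ contribute $O_*(\Lambda^{-1})$. For low $\mu_\ell$ this follows from \eqref{eq:wk} and the separation, and for high $\mu_\ell$ from $|\mu_\ell-\lambda|\ge\Lambda/2$. The eigenvalue equation becomes
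\[
t\bigl(\xi-\mu_k+O_*(\Lambda^{-1})\bigr)=w_k.
\]
The left side is continuous in $t$ and vanishes at $0$. It exceeds $w_k$ at $t=w_k$, because $\xi-\mu_k\ge8W$. So there is a root in $(0,w_k)$, and it gives an eigenpair of $H$ with
\begin{equation}\label{eq:expansion}
\lambda_k=\mu_k-\frac{w_k}{\xi-\mu_k}+O_*\Bigl(\frac{w_k}\Lambda\Bigr),\qquad
\phi_k(o)^2=\frac{w_k}{(\xi-\mu_k)^2}+O_*\Bigl(\frac{w_k}\Lambda\Bigr).
\end{equation}
These $n-1-m$ eigenvalues are distinct, so they are all the low eigenvalues of $H$. In particular, the spectrum of $H$ is simple and $\frac12n^{-2}$-separated. By \eqref{eq:higho}--\eqref{eq:expansion}, every unit eigenvector has modulus at least $\delta n^{-C}$ at $o$. This proves $(\mathrm S_\eta)$.

\smallskip
\noindent{\bf Step 3.} \emph{Relations involving a middle or high eigenvalue.}
Suppose that $\{j,k\}\ne\{j',k'\}$ and $|\lambda_j+\lambda_k-\lambda_{j'}-\lambda_{k'}|<1$. Each eigenvalue is within $12W$ of some $\Lambda s_i$, with $i=0$ for the low and middle ones. Since the $s_i$ form a $B_2$-set of integers, a high eigenvalue that occurs in one pair also occurs in the other. If no high eigenvalue occurs, the sizes of the two sums show that the middle eigenvalue occurs equally often in both pairs.

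Thus, unless all four eigenvalues are low, two terms cancel. What remains is a difference of two distinct eigenvalues, which has modulus at least $\frac12n^{-2}$.

\smallskip
\noindent{\bf Step 4.} \emph{The choice of $\xi$.}
There is an absolute constant $C_1$ such that, for every polynomial $p$ of degree at most $4$ and every $\mu\in[-W,2W]$,
\begin{equation}\label{eq:remez}
\bigl|\{\xi\in[10W,11W]:\ |p(\xi)|<n^{-C_1}|p(\mu)|\}\bigr|\le\frac W{3n^4}.
\end{equation}
Indeed, a set of larger measure contains five points at mutual distances at least $W/(15n^4)$. Lagrange interpolation at these points would give $1\le5(180n^4)^4n^{-C_1}$, which is false for large $C_1$.

For two different pairs of low indices, we can write
\[
\lambda_j+\lambda_k-\lambda_{j'}-\lambda_{k'}=\sum_{i\in Z}c_i\lambda_i,
\qquad1\le|Z|\le4,\quad c_i\in\{\pm1,\pm2\}.
\]
Let $w=w_{i_0}$ be the largest of the $w_i$, $i\in Z$. By \eqref{eq:expansion}, this sum is $f(\xi)+O_*(w/\Lambda)$, where
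\[
f(\xi)=\sum_{i\in Z}c_i\Bigl(\mu_i-\frac{w_i}{\xi-\mu_i}\Bigr).
\]
The polynomial $p(\xi)=f(\xi)\prod_{i\in Z}(\xi-\mu_i)$ has degree at most $4$, and $|p(\mu_{i_0})|\ge wn^{-6}$. Therefore, outside the set in \eqref{eq:remez},
\begin{equation}\label{eq:flarge}
|f(\xi)|\ge w\,n^{-6-C_1}(12W)^{-4}.
\end{equation}

Similarly, let $k\ne\ell$ be low indices with $w=w_k\ge w_\ell$. Then
\[
\phi_k(o)^2-\phi_\ell(o)^2=f(\xi)+O_*(w/\Lambda),\qquad
f(\xi)=\frac{w_k(\xi-\mu_\ell)^2-w_\ell(\xi-\mu_k)^2}{(\xi-\mu_k)^2(\xi-\mu_\ell)^2}.
\]
The numerator is at least $wn^{-4}$ at $\xi=\mu_k$. So \eqref{eq:flarge} again holds outside a set of measure at most $W/(3n^4)$.

There are at most $2n^4$ exceptional sets in all, and we choose $\xi\in[10W,11W]$ outside their union. We fix $C_0$ so large that each error $O_*(w/\Lambda)$ is at most half of the right side of \eqref{eq:flarge}. Since $w\ge\delta^2$, the remaining cases of $(\mathrm B_\eta)$ and $(\mathrm P_\eta)$ follow.
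\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Part} (a). Choose the values $q(x)$, $x\in V'$, independently and uniformly in the intervals of Proposition~\ref{prop:probe}, and let $I=[-W,2W]$.

If $b\in V'$ is not adjacent to $o$, a shortest path from $b$ to $o$ contains exactly one neighbor of $o$. Hence \eqref{eq:Mi} holds on $I$ with $M_{r-1}=n^3\Lambda$ and all other $M_j$ equal to $3$. We apply Corollary~\ref{cor:coupling} to $H'$ and to each such $b$. The exceptional events have total probability at most
\[
3n^5\Lambda\,(Cd^2)^D\sqrt\delta.
\]
Since $n\le d^{2D}$, this is at most $1/4$ when $\delta=d^{-C_2D}$ with a large absolute constant $C_2$. Fix a realization that avoids these events and satisfies the conclusion of Lemma~\ref{lem:minami}.

Let $\psi$ be a unit eigenvector of $H'$ with eigenvalue $\mu\in I$, and choose $b$ with $|\psi(b)|^2\ge1/n$. As $|\psi(y_j)|\le2d/\Lambda$, the vertex $b$ is not adjacent to $o$. Therefore $|\tau_b(\mu)|>\delta$. In particular, $K_{RR}$ is invertible for $K=H-\mu$, and $\psi|_R=-\psi(b)K_{RR}^{-1}K_{Rb}$. Thus
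\[
|\scal{\psi,a}|=|\psi(b)\,\tau_b(\mu)|\ge\delta/\sqrt n.
\]
Proposition~\ref{prop:probe} now gives a value $q(o)$ for which the three conditions hold with $\gamma=\eta=d^{-CD}$. We conclude with Proposition~\ref{prop:criterion}. By construction, $\|Q\|_\infty\le n^C$.

\smallskip
\emph{Part} (b). Label the vertices $v_0=o,v_1,\dots,v_{n-1}$. Set $q(o)=0$ and, for $j\ge1$, choose $q(v_j)$ independently and uniformly in $\Lambda s_j+[0,W]$. Then $\|Q\|_\infty\le n^C$, and $H$ has exactly one eigenvalue $\lambda_j$ in each interval $I_j=\Lambda s_j+[-W,2W]$. Hence $(\mathrm B_\gamma)$ holds with $\gamma=\Lambda-6W\ge4n^2$. As in \eqref{eq:peak}, $\phi_j(v_j)^2\ge3/4$, which gives $(\mathrm P_{1/2})$.

Apply Corollary~\ref{cor:coupling} to $H$ with $b=v_j$, $I=I_j$ and all the constants in \eqref{eq:Mi} equal to $n^3\Lambda$. A union bound gives a realization with $|\tau_{v_j}(\lambda_j)|\ge n^{-CD}$ for every $j\ge1$.

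For $b=v_j$ and $K=H-\lambda_j$, we have $\|K_{RR}^{-1}\|\le1$. Eliminating $\phi_j|_R$ from the eigenvalue equation at $o$ gives
\[
\bigl(K_{oo}-K_{oR}K_{RR}^{-1}K_{Ro}\bigr)\phi_j(o)=-\tau_b(\lambda_j)\phi_j(b).
\]
The factor in parentheses has modulus at most $4n^3\Lambda$. Thus $|\phi_j(o)|\ge n^{-CD}$, and this also holds for $j=0$. So $(\mathrm S_\eta)$ holds with $\eta=n^{-CD}$, and Proposition~\ref{prop:criterion} applies with $T=1$. \qed

\subsection{An example: the path}

\begin{proposition}\label{prop:path}
The path on $n\ge3$ vertices has cost at most $n^C$.
\end{proposition}

\begin{proof}
Label the vertices $o=0,1,\dots,n-1$ in order. Set $q(1)=\Lambda s_1$, and $q(x)=0$ for $x\ge2$. The principal submatrix of $H$ on $\{2,\dots,n-1\}$ has eigenvalues
\[
\nu_k=-2\cos\frac{k\pi}{n-1}\qquad(1\le k\le n-2).
\]
They are at distance at least $4n^{-2}$ from each other and from $\pm2$. Extend a corresponding unit eigenvector $\chi$ by $\chi(1)=\chi(2)/(q(1)-\nu_k)$. Then $\|(H'-\nu_k)\chi\|=|\chi(1)|\le1/\Lambda$, so $H'$ has an eigenvalue within $1/\Lambda$ of each $\nu_k$. These are all its low eigenvalues. They are $n^{-2}$-separated and lie in $[-2,2]$.

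A unit eigenvector $\psi$ with such an eigenvalue $\mu$ satisfies
\[
\psi(2)=(q(1)-\mu)\psi(1),\qquad\psi(x+1)=-\mu\psi(x)-\psi(x-1)\quad(2\le x\le n-2).
\]
The Chebyshev polynomials of the second kind satisfy $|U_j|\le j+1$ on $[-1,1]$. Hence $|\psi(x)|\le n(|\psi(1)|+|\psi(2)|)\le n^C|\psi(1)|$ for all $x$. It follows that $|\scal{\psi,a}|=|\psi(1)|\ge n^{-C}$, and Propositions~\ref{prop:probe} and~\ref{prop:criterion} apply.
\end{proof}

\section{Obstructions}\label{sec:obstructions}

\subsection{Shortest paths force localization}

\begin{definition}
A connected graph is an \emph{$N$-trap with exit $z$} if, for some $L\ge1$, it contains:
\begin{enumerate}
\item a path $z_0,z_1,\dots,z_L=z$ in which $z_L$ has degree one and $z_1,\dots,z_{L-1}$ have degree two;
\item two vertices $x,y$ at distance $L$ that are joined by at least $N$ shortest paths.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
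On an $N$-trap with exit $z$, for every real $q$, the matrix $H=\diag(q)-A$ has a real unit eigenvector $\phi$ with $|\phi(z)|\le1/N$.
\end{lemma}

\begin{proof}
If $H\phi=\lambda\phi$, then
\[
\phi(z_{j-1})=(q(z_j)-\lambda)\phi(z_j)-\phi(z_{j+1})\qquad(1\le j\le L),
\]
with the convention $\phi(z_{L+1})=0$. Hence there is a monic polynomial $p$ of degree $L$, depending only on $q$, such that every eigenpair satisfies
\begin{equation}\label{eq:transfer}
\phi(z_0)=(-1)^Lp(\lambda)\phi(z).
\end{equation}

We now evaluate $p$ at $H$ itself. Expand $p(H)$ into products of the matrices $\diag(q)$ and $A$. A product with fewer than $L$ factors $A$ has zero $(x,y)$-entry, because $x$ and $y$ are at distance $L$. Therefore
\[
\|p(H)\|\ge|p(H)_{xy}|=(A^L)_{xy}\ge N.
\]
Since $H$ is symmetric, some eigenvalue satisfies $|p(\lambda)|\ge N$. For a corresponding real unit eigenvector, \eqref{eq:transfer} gives $|\phi(z)|\le1/N$.
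\end{proof}

\subsection{Two traps}

\begin{proposition}\label{prop:twotraps}
Let $G$ be obtained from two disjoint $N$-traps, with vertex sets $V_1$ and $V_2$, by joining their exits with an edge. Then, for every $Q\in\R^V$, there are orthonormal $u,v$ satisfying \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:lower}. In particular,
\begin{equation}\label{eq:costlower}
\kappa_G(T)\ge\frac N{2T},\qquad\cost(G)\ge\sqrt{N/2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\varepsilon=1/N$, $P_j=P_{V_j}$ and $H_s=H_Q+sP_1$. Apply Lemma~\ref{lem:trap} to the principal submatrices of $H_Q$ on $V_1$ and on $V_2$. This gives unit eigenvectors $\phi,\psi$ of these submatrices, with eigenvalues $\lambda,\mu$, and we extend them by zero. The only edge between $V_1$ and $V_2$ joins the exits, so
\begin{equation}\label{eq:quasi}
\|(H_s-\lambda-s)\phi\|\le\varepsilon,\qquad\|(H_s-\mu)\psi\|\le\varepsilon\qquad(s\in\R).
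\end{equation}

The vectors $u=(\phi+\psi)/\sqrt2$ and $v=(\phi-\psi)/\sqrt2$ are orthonormal. Write $f_t=e^{-itH_s}f$ for any vector $f$. Then $|u_t|^2-|v_t|^2=2\operatorname{Re}(\phi_t\overline{\psi_t})$. The Cauchy--Schwarz inequality on $V_1$ and on $V_2$ gives
\begin{equation}\label{eq:leak}
\frac12\sum_x\bigl||u_t(x)|^2-|v_t(x)|^2\bigr|\le\|P_1\psi_t\|+\|P_2\phi_t\|.
\end{equation}

\smallskip
\noindent{\bf Step 1.} \emph{Finite times.}
Take $s=0$. By \eqref{eq:quasi} and Duhamel's formula, $\|\phi_t-e^{-it\lambda}\phi\|\le\varepsilon t$ for $t\ge0$. As $P_2\phi=0$, we get $\|P_2\phi_t\|\le\varepsilon t$. In the same way, $\|P_1\psi_t\|\le\varepsilon t$. This proves (a), and \eqref{eq:costlower} follows since $\rho(u,v)=1$.

\smallskip
\noindent{\bf Step 2.} \emph{All times.}
By Rellich's theorem \cite[Chapter II]{Ka}, $H_s$ has an orthonormal eigenbasis $\chi_j(s)$ and eigenvalues $\lambda_j(s)$ that are analytic in $s\in\R$. They satisfy $\lambda_j'(s)=\|P_1\chi_j(s)\|^2$. Thus $g_j(s)=\lambda+s-\lambda_j(s)$ is nondecreasing, with derivative $\|P_2\chi_j(s)\|^2$.

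Let $\sigma=\varepsilon^{3/4}$, and let $\Pi_s$ be the spectral projection of $H_s$ onto $[\lambda+s-\sigma,\lambda+s+\sigma]$. Bounding the operator norm by the Hilbert--Schmidt norm, we obtain
\[
\int_\R\|P_2\Pi_s\|^2\,ds\le\sum_j\int_\R\mathbf 1_{\{|g_j(s)|\le\sigma\}}\,g_j'(s)\,ds\le2n\sigma.
\]
Hence $\|P_2\Pi_s\|\le\varepsilon^{1/4}$ outside a set of measure at most $2n\varepsilon^{1/4}$. Moreover, \eqref{eq:quasi} gives $\|(I-\Pi_s)\phi\|\le\varepsilon/\sigma=\varepsilon^{1/4}$. Since $\Pi_s$ commutes with the evolution, for such $s$ and every $t$,
\[
\|P_2\phi_t\|\le\|P_2\Pi_s\|+\|(I-\Pi_s)\phi\|\le2\varepsilon^{1/4}.
\]
The same argument, with the nondecreasing functions $\lambda_j(s)-\mu$, gives $\|P_1\psi_t\|\le2\varepsilon^{1/4}$ for every $t$, outside a second set of measure at most $2n\varepsilon^{1/4}$. Now (b) follows from \eqref{eq:leak}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}

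\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k$ copies of the complete bipartite graph $K_{2,d-1}$. In the $j$-th copy, let $\{a_j,b_j\}$ be a side with two vertices. Add the edges $b_ja_{j+1}$ for $j<k$. The vertices $a_1$ and $b_k$ are then at distance $L=3k-1$, and are joined by $N=(d-1)^k$ shortest paths. Attach a path $b_k=z_0,z_1,\dots,z_L$. The result is an $N$-trap with $k(d+4)-1$ vertices, drawn here for $d=3$ and $k=2$.

\begin{center}
\begin{tikzpicture}[scale=0.95]
\draw (0,0)--(1,0.6)--(2,0)--(1,-0.6)--cycle;
\draw (3,0)--(4,0.6)--(5,0)--(4,-0.6)--cycle;
\draw (2,0)--(3,0);
\draw (5,0)--(10,0);
\foreach \x in {0,2,3,5,6,7,8,9,10} \fill (\x,0) circle (2pt);
\foreach \x in {1,4} {\fill (\x,0.6) circle (2pt); \fill (\x,-0.6) circle (2pt);}
\node[below] at (0,-0.1) {$a_1$};
\node[below] at (2,-0.1) {$b_1$};
\node[below] at (3,-0.1) {$a_2$};
\node[below] at (5,-0.1) {$b_2$};
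\node[below] at (6,-0.1) {$z_1$};
\node[below] at (10,-0.1) {$z_5$};
\end{tikzpicture}
\end{center}

Let $G_{d,k}$ consist of two such traps, with their exits joined by an edge. It is planar, with maximal degree $d$ and diameter $4L+1=12k-3$. Proposition~\ref{prop:twotraps} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, we use \eqref{eq:costlower}.

(i) Let $k=\lfloor(n+2)/14\rfloor$. Attach a path of $n-(14k-2)$ new vertices to a vertex $a_1$ of $G_{3,k}$. The maximal degree is still three, and both sides are still $2^k$-traps. The cost is at least $2^{(k-1)/2}\ge2^{n/28-1}$.

(ii) Let $k=\lfloor(D+3)/12\rfloor\ge2$. Then $G_{d,k}$ has diameter at most $D$ and at most $dD$ vertices. Its cost is at least $(d-1)^{(k-1)/2}\ge d^{cD}$.

(iii) Here $n\le2d(d+4)\le(d-1)^6$ and $k-1\ge D/24$. Hence $\kappa_G(T)\ge(d-1)^{k-1}/T\ge n^{D/144}/T$.
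\end{proof}

\begin{remark}
Suppose that positions are measured on independent copies of a state on $G_{d,k}$, at prescribed times $t_1,\dots,t_M\ge0$. For the states $u,v$ of Theorem~\ref{thm:lower}, the two joint laws are within $2N^{-1}\sum_it_i$ in total variation. Identifying each state correctly with probability at least $2/3$ thus requires a total evolution time of at least $N/6$, for every potential and every number of copies.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

A potential restores uniqueness on every connected graph. The cost of stable recovery is nevertheless $d^{\Theta(D)}$ in the worst case, and $2^{\Theta(n)}$ in the worst case among graphs of maximal degree three. Several questions remain.

When the time is unlimited, our lower bound leaves out the exceptional potentials of Theorem~\ref{thm:lower}(b). We do not know whether such finely tuned potentials can give a subexponential stability constant on $G_{3,k}$. In the other direction, we do not know whether the constant $d^{CD}$ in Theorem~\ref{thm:upper}(a) can always be reached in polynomial time.

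Without a bound on the degree, our results only place the largest cost of a connected $n$-vertex graph between $2^{n/28-1}$ and $n^{Cn}$. Finally, shortest paths in a tree are unique, so Lemma~\ref{lem:trap} gives no information there. It would be interesting to decide whether all trees have polynomial cost.

\end{document}
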